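# Neural Network Plug-in Classifiers under Local Label Differential Privacy: A Lower Bound for Least Squares and Near-Minimax Rates by Posterior Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu et al. (2023) bound the excess risk of a least-squares ReLU network trained on labels privatized by randomized response, assuming a $\beta$-Hölder regression function on $[0,1]^p$ and low-noise exponent $\gamma$. Their upper and lower bounds have different exponents. We show: (1) at the network size they use, the slow exponent is exact for every least-squares minimizer; (2) with the same loss, one draw from a sufficiently tempered posterior attains the minimax rate up to logarithms, under a fixed prior on ReLU networks with skip connections and unbounded depth; (3) if $\beta\le1$, $\gamma\beta\le p$ and the features satisfy a lower density bound, the same draw attains the faster strong-density rate up to logarithms. The sampler does not use $\beta$, $\gamma$ or the privacy level, and (2) and (3) also hold for the logistic loss with bounded logits. The main tool is a localized oracle inequality for Gibbs posteriors, proved by comparison with an auxiliary posterior that is differentially private.

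## 1 Introduction

Under local label differential privacy, the features are public and each user randomizes their own label before releasing it. For binary labels the standard mechanism is randomized response (Warner, 1965). Xu et al. (2023) studied classifiers trained on such data and found that the sample size $n$ is effectively replaced by
$$n_\epsilon=n\kappa_\epsilon^2,\qquad \kappa_\epsilon=\frac{e^\epsilon-1}{e^\epsilon+1}.$$
Their main theorem concerns a ReLU network fitted by least squares and thresholded at $1/2$. Up to logarithms, it places the worst-case excess risk between $n_\epsilon^{-a^*}$ and $n_\epsilon^{-a_{\rm LS}}$, where
$$a^*=\frac{\beta(\gamma+1)}{\beta(\gamma+2)+p},\qquad a_{\rm LS}=\frac{\beta(\gamma+1)}{\beta(\gamma+2)+p+\gamma p/2}. \tag{1}$$
These exponents differ for every $\gamma>0$. As $\gamma$ grows, $a^*$ tends to $1$, whereas $a_{\rm LS}$ tends to $2\beta/(2\beta+p)$.

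The same gap appears without privacy. The exponent $a_{\rm LS}$ results from inserting the optimal $L^2$ rate into a comparison inequality, a route that Audibert & Tsybakov (2007) observed to be suboptimal. They attain $a^*$ by minimizing the 0-1 loss over a sup-norm net. Kim et al. (2021) and Zhang et al. (2025) attain it with networks trained on the hinge loss, and the latter point out that the known bounds for the logistic loss fall short. Tepakbong et al. (2026) obtain square-loss rates that approach optimality for high smoothness, under further assumptions.

For posterior distributions over networks, the squared and logistic losses are known to give near-optimal estimates of the regression function (Polson & Ročková, 2018; Steffen & Trabs, 2022; Kong & Kim, 2024). Through the comparison inequality, these results give at best $a_{\rm LS}$. Mai (2025) instead builds a posterior on the hinge loss, and Lee et al. (2025, Remark A.7) leave optimal rates under the margin condition as an open extension. To our knowledge, no posterior over networks based on the squared or logistic loss was known to attain $a^*$.

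We show that both exponents in (1) occur. First, the least-squares classifier of Xu et al. (2023), at their network size, has worst-case excess risk at least $n_\epsilon^{-a_{\rm LS}}$ up to a logarithm. No better analysis of that estimator can close the gap. Second, a draw from a tempered posterior with the same loss attains $n_\epsilon^{-a^*}$ up to logarithms, for all $\beta,\gamma,\epsilon$ and all feature distributions. Its prior grows a network with skip connections one random unit at a time. Third, for $\beta\le1$ and $\gamma\beta\le p$, the same draw adapts to a lower density bound. It then attains the rate that Zhao et al. (2025) obtain with a tuned histogram.

The upper bounds come from an inequality that controls the errors *exceeding a chosen tolerance* by the complexity of the target *at that tolerance*. The much larger complexity of the sampled network does not enter. The proof builds on three earlier ideas:

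- the exponential-moment analysis of tempered posteriors (Zhang, 2006; Bhattacharya et al., 2019);
- the use of cheap post-processing of a network to obtain guarantees beyond its training loss (Błasiok et al., 2024);
- the privacy of the exponential mechanism (McSherry & Talwar, 2007), and the fact that a private output changes the conditional law of each record only slightly (Dwork et al., 2015; Steinke et al., 2023).

Section 2 describes the setting. Section 3 gives the lower bound, and Section 4 treats posterior sampling. All proofs are in the Appendix.

### 1.1 Notation

We write $\sigma(u)=\max\{u,0\}$, and $\operatorname{med}$ for the median of three numbers. The projection onto $[0,1]$ is $T(u)=\operatorname{med}(0,u,1)$. We assume $n\ge3$ and $0<\epsilon\le\infty$, with $\kappa_\infty=1$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the fixed parameters of the model, the loss and the temperature, but never on $n$ or $\epsilon$.

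## 2 Preliminaries

### 2.1 Binary Classification

Let $(X,Y)$ have distribution $\pi$ on $[0,1]^p\times\{-1,1\}$, and let $\eta(x)=\mathbb P(Y=1\mid X=x)$. The plug-in classifier of a function $f$ predicts $1$ when $f\ge1/2$. Its excess risk is
$$\mathcal E(f)=\mathbb E_X\Big[|2\eta(X)-1|\;I\big(I(f(X)\ge\tfrac12)\ne I(\eta(X)\ge\tfrac12)\big)\Big].$$

**Assumption 1** (Low noise). There are $c\ge1$ and $0<\gamma<\infty$ such that $\mathbb P(|2\eta(X)-1|\le t)\le ct^\gamma$ for all $t\ge0$.

As in Xu et al. (2023), $\mathcal P_{\gamma,\beta}$ consists of the distributions that satisfy Assumption 1 and whose $\eta$ has $\beta$-Hölder norm at most $M$. The distribution of $X$ is unrestricted. For the lower bounds we take $M$ larger than a constant depending on $\beta$.

### 2.2 Deep Neural Network and Function Class

Let $\mathcal F(L,N,P,B,V)$ be the class of layered ReLU networks with at most $L$ hidden layers, width at most $N$, at most $P$ nonzero parameters, parameters bounded by $B$, and $\|f\|_\infty\le V$. We use the following consequence of Theorem 5 of Schmidt-Hieber (2020).

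**Fact 1.** If $g$ has $\beta$-Hölder norm at most $M'$ and $0<t\le1/2$, then some layered network $\bar g$ satisfies $\|\bar g-g\|_\infty\le t/10$. It has parameters in $[-1,1]$, depth $O(\log(1/t))$ and $O(t^{-p/\beta}\log(1/t))$ nonzero parameters. The constants depend only on $\beta,p,M'$.

We also use networks with skip connections. A *feedforward network* is a finite list of units. Each unit computes $\sigma(b+\sum_i w_iv_i)$ with $b,w_i\in[-1,1]$. Its parents $v_i$ are inputs or earlier units, and they may repeat. The last unit is the output. The *size* is the total number of weights and biases, and the *depth* is the largest number of units on a directed path.

### 2.3 Local Label Differential Privacy

Randomized response releases $\widetilde Y=Y$ with probability $e^\epsilon/(1+e^\epsilon)$, and $\widetilde Y=-Y$ otherwise. With $\widetilde Z=(\widetilde Y+1)/2$,
$$\widetilde\eta(x)=\mathbb P(\widetilde Z=1\mid X=x)=\tfrac12+\kappa_\epsilon\big(\eta(x)-\tfrac12\big).$$
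Every estimator below sees only $n$ independent copies $(X_i,\widetilde Z_i)$, so it satisfies $\epsilon$-local label differential privacy. For a loss $\ell$, we put
$$Q_n(f)=\sum_{i=1}^n\ell\big(f(X_i),\widetilde Z_i\big).$$
The Assouad argument for the lower bound $n_\epsilon^{-a^*}$ in Theorem 2 of Xu et al. (2023) applies to every such estimator. We therefore call $a^*$ the minimax exponent.

## 3 A Lower Bound for the Least-Squares Classifier

In this section $\ell(v,z)=(v-z)^2$.

**Theorem 1.** There are $a_0,a_1\in(0,1)$, depending only on $\gamma$, with the following property. For every integer $1\le k\le a_1n_\epsilon$ there is a $\pi\in\mathcal P_{\gamma,\beta}$ under which any possibly randomized estimator $\widehat f$ with
$$\mathbb E\Big[Q_n(\widehat f)-\inf_{f\in\mathcal F(3,4k,12k,1,1)}Q_n(f)\Big]\le a_0k \tag{2}$$
satisfies $\mathbb E\,\mathcal E(\widehat f)\ge a_0(k/n_\epsilon)^{\frac{\gamma+1}{\gamma+2}}$.

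Taking $k=\lfloor\min\{N_n/12,\,P_n/12,\,a_1n_\epsilon\}\rfloor$ gives the next statement.

**Corollary 1.** Let $L_n\ge3$, $N_n,P_n\ge12$, $B_n,V_n\ge1$ and $n_\epsilon\ge1/a_1$. Every minimizer $\widehat f$ of $Q_n$ over $\mathcal F(L_n,N_n,P_n,B_n,V_n)$ satisfies
$$\sup_{\pi\in\mathcal P_{\gamma,\beta}}\mathbb E\,\mathcal E(\widehat f)\gtrsim\Big(\frac{\min\{N_n,P_n,n_\epsilon\}}{n_\epsilon}\Big)^{\frac{\gamma+1}{\gamma+2}}.$$

The proof of Theorem 2 in Xu et al. (2023) uses $N_n\asymp(n_\epsilon/\log n)^{p/(2\beta+p)}$ and $P_n\gtrsim N_n$. With these choices and $n_\epsilon/\log n\to\infty$, Corollary 1 gives a lower bound of order $n_\epsilon^{-a_{\rm LS}}/\log n$. Their upper exponent is therefore exact for their estimator.

The statement of their theorem prints the larger width $(\kappa_\epsilon n/\log n)^{2p/(2\beta+p)}$. At that width Corollary 1 contradicts the stated upper bound, so we read it as a misprint.

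The hard distribution has $k$ light atoms near the decision boundary, and the minimizer fits the noise at each of them. Corollary 1 leaves open whether a much smaller layered class could give a minimax least-squares classifier.

## 4 Posterior Sampling with Local Label Differential Privacy

### 4.1 A Localized Oracle Inequality

**Assumption 2.** The loss $\ell:[0,1]\times\{0,1\}\to\mathbb R$ is twice continuously differentiable in its first argument, with $|\ell'|\le G$ and $\ell''\ge\mu>0$. For every $q\in[0,1]$, the minimizer of $q\ell(\cdot,1)+(1-q)\ell(\cdot,0)$ over $[0,1]$ is $T(\frac12+\psi(q-\frac12))$. Here $\psi$ is infinitely differentiable on $[-\frac12,\frac12]$, with $\psi(0)=0$ and $\psi'>0$.

The squared loss satisfies Assumption 2 with $G=\mu=2$ and $\psi(y)=y$. So does the logistic loss with logits in a fixed interval $[-R,R]$,
$$\ell(v,z)=\log\big(1+e^{-R(2z-1)(2v-1)}\big),$$
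with $G=2R$ and $\mu=R^2e^{-R}$. In this case $\psi(y)=\operatorname{logit}(\frac12+y)/(2R)$ wherever that value lies in $[-\frac12,\frac12]$, and we extend $\psi$ smoothly with positive derivative.

Define the target and the admissible inverse temperature by
$$f^\circ=T\big(\tfrac12+\psi(\widetilde\eta-\tfrac12)\big),\qquad \lambda_0=\frac{\mu}{16G^2}.$$
For the squared loss, $f^\circ=\widetilde\eta$ and $\lambda_0=1/32$. Given a prior $\Pi$ on functions $[0,1]^p\to[0,1]$, the Gibbs posterior is
$$\widehat\Pi(df)\propto e^{-\lambda Q_n(f)}\,\Pi(df). \tag{3}$$

**Definition 1.** A *bracket* is a pair of measurable functions $h,\tau:[0,1]^p\to[0,1]$. The clipped version of $f$ is $f'=\operatorname{med}(h-\tau,f,h+\tau)$. The bracket has *cost at most $K$* if, for every dataset of size $n$,
$$\int e^{-\lambda Q_n(f')}\,\Pi(df)\le e^K\int e^{-\lambda Q_n(f)}\,\Pi(df).$$

**Theorem 2.** Let Assumption 2 hold and let $0<\lambda\le\lambda_0$. Let $(h,\tau)$ be a bracket of cost at most $K$ such that $|h(X)-f^\circ(X)|\le\tau(X)/2$ almost surely. Put
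$$d_f=\sigma(|f-h|-\tau),\qquad D(f)=\mathbb E_X\big[d_f(X)\,(d_f(X)+\tau(X))\big].$$
Then a draw $\widehat f$ from (3) satisfies
$$\mathbb E\exp\Big(\frac{\lambda\mu n}{8}D(\widehat f)\Big)\le e^K,\qquad\text{and hence}\qquad \mathbb E\,D(\widehat f)\le\frac{8K}{\lambda\mu n}. \tag{4}$$
The expectations are over both the data and the draw.

The bracket appears only in the analysis. It may depend on $\pi$, and a single posterior satisfies (4) for all admissible brackets. When $\tau=0$ and $h=f^\circ$, (4) reduces to the familiar bound in terms of the prior mass of the target. For wider brackets, $K$ can be polynomially smaller than the complexity needed to estimate $f^\circ$ in $L^2$.

The difficulty is that $\widehat f$ may carry far more than $K$ nats of information about the data, so a union bound or a Kullback–Leibler bound loses too much. The proof compares (3) with the posterior that scores each $f$ by the loss of $f'$. All clipped functions agree to within $2\tau(x)$ at $x$. Hence a record located at $x$ changes this auxiliary posterior by a factor of at most $e^{2\lambda G\tau(x)}$. For $\lambda\le\lambda_0$, this dependence is too weak to cancel the expected gain from clipping.

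### 4.2 A Prior on Networks

Generate units $u_1,u_2,\dots$ with independent random choices. For unit $j$:

1. Draw a fan-in $d\in\{0,1,\dots\}$ with probability $2^{-d-1}$.
2. Draw $d$ parents uniformly, with replacement, from $x_1,\dots,x_p,u_1,\dots,u_{j-1}$.
3. Draw the $d$ weights and the bias uniformly from $[-1,1]$.

Put $f_m=\min\{u_m,1\}$. Let $\Pi_{\rm net}$ be the law of $f_m$ when $m\ge1$ is drawn independently with probability $2^{-m}$. This prior depends only on $p$.

**Lemma 1.** Let Assumption 2 hold, $\Pi=\Pi_{\rm net}$ and $0<\lambda\le\lambda_0$. Let $(h,\tau)$ be a bracket, and suppose that a feedforward network of size $S$ and depth $L$ computes
$$(x,w)\mapsto\operatorname{med}\big(h(x)-\tau(x),\,w,\,h(x)+\tau(x)\big)$$
on $[0,1]^{p+1}$. Then the bracket has cost at most $CSL\log(nS)$, where $C$ depends only on $p$.

The reason is that the prior can continue any network by appending the units that clip it. Only the appended units have to be paid for.

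### 4.3 Convergence of the Excess Risk

**Theorem 3.** Let Assumption 2 hold and fix $0<\lambda\le\lambda_0$. Let $\widehat f$ be a draw from (3) with $\Pi=\Pi_{\rm net}$, or the mean of that posterior.

(i) For all $\beta,\gamma>0$,
$$\sup_{\pi\in\mathcal P_{\gamma,\beta}}\mathbb E\,\mathcal E(\widehat f)\lesssim\Big(\frac{\log^3n}{n\kappa_\epsilon^2}\Big)^{\frac{\beta(\gamma+1)}{\beta(\gamma+2)+p}}.$$

(ii) Let $\beta\le1$, $\gamma\beta\le p$ and $c_0>0$. Suppose that $\pi\in\mathcal P_{\gamma,\beta}$ satisfies $\mathbb P(\|X-x\|_\infty\le r)\ge c_0r^p$ for all $0<r\le1$ and all $x$ in the support of $X$. Then, uniformly over such $\pi$,
$$\mathbb E\,\mathcal E(\widehat f)\lesssim\Big(\frac{\log^4n}{n\kappa_\epsilon^2}\Big)^{\frac{\beta(\gamma+1)}{2\beta+p}}.$$

Part (i) matches the lower bound of Xu et al. (2023) up to a logarithmic factor. Their gap is therefore not forced by the squared loss or by the plug-in rule. No network size has to be chosen as a function of $\epsilon$.

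Part (ii) has the exponent that Audibert & Tsybakov (2007) obtain under the strong density assumption, and that Zhao et al. (2025) show to be minimax under that assumption with local label privacy. Both parts include the non-private case $\epsilon=\infty$.

The restriction on $\lambda$ cannot be relaxed by more than a logarithmic factor.

**Proposition 1.** There is a $C$, depending only on $p$ and $\gamma$, with the following property. For the squared loss, $\Pi=\Pi_{\rm net}$, $\lambda\ge C\log n$ and $n_\epsilon\ge1/a_1$, a draw from (3) satisfies $\sup_{\pi\in\mathcal P_{\gamma,\beta}}\mathbb E\,\mathcal E(\widehat f)\ge1/C$.

We do not treat $\lambda_0<\lambda<C\log n$, a range that contains the untempered posterior. Lemma 1 uses skip connections and unbounded depth, so Theorem 3 does not cover the usual fixed-depth priors. We make no claim about the computational cost of sampling.

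## A Appendix

Throughout, $\kappa=\kappa_\epsilon$. Since $\ell'$ increases by at least $\mu$ over $[0,1]$, we have $\mu\le2G$. Thus $\lambda\le\lambda_0$ implies $\lambda G\le1/8$.

### Proof of Theorem 1

**The distribution.** Let $t=(k/n_\epsilon)^{1/(\gamma+2)}$. We take $a_1=t_0^{\gamma+2}$ for a small absolute constant $t_0\le1/2$, so that $t\le t_0$.

Let $e_1$ be the first coordinate vector. Put mass $t^\gamma/k$ on each of the points $x^{(j)}=\frac j{2k}e_1$, $0\le j<k$, and the remaining mass on $x^{(k)}=e_1$. Fix a smooth $\zeta:[0,1]\to[0,1]$ that vanishes on $[0,\frac12]$ and has $\zeta(1)=1$. Set
$$2\eta(x)-1=t+(1-t)\zeta(x_1).$$
The Hölder norm of $\eta$ is bounded by a constant depending on $\beta$. For $s<1$,
$$\mathbb P(|2\eta(X)-1|\le s)=t^\gamma I(s\ge t)\le s^\gamma .$$
Hence $\pi\in\mathcal P_{\gamma,\beta}$.

**An interpolating network.** Let $n_j$ be the number of observations at $x^{(j)}$, and let $\bar z_j$ be the mean of their $\widetilde Z_i$. Set $\bar z_j=1/2$ if $n_j=0$. The piecewise linear interpolant of $\bar z_0,\dots,\bar z_k$ takes values in $[0,1]$ and has the form
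$$f_0(x)=\bar z_0+\sum_{j<k}c_j\,\sigma\Big(x_1-\frac j{2k}\Big),\qquad |c_j|\le4k.$$
Compute the $k$ hinge functions in the first layer and $f_0/(4k)$ in the second. Make $4k$ copies of that value in the third layer, and sum them at the output. This uses at most $11k+1$ nonzero parameters, all in $[-1,1]$, so $f_0\in\mathcal F(3,4k,12k,1,1)$. Moreover,
$$Q_n(\widehat f)-Q_n(f_0)=\sum_{j\le k}n_j\big(\widehat f(x^{(j)})-\bar z_j\big)^2. \tag{5}$$

**Many empirical means are on the wrong side.** For $j<k$, let $U_j=\sum_i\widetilde Y_iI(X_i=x^{(j)})$, and put
$$\nu=\mathbb En_j=nt^\gamma/k=(\kappa t)^{-2}.$$
Then $\mathbb EU_j=\nu\kappa t=\sqrt\nu$ and $\nu/2\le\operatorname{Var}U_j\le\nu$. The third absolute central moments of the summands add up to at most $8\nu$.

Let $A_j=\{U_j\le-\sqrt\nu,\ n_j\le2\nu\}$, and let $\Phi$ be the standard normal distribution function. The Berry–Esseen and Chebyshev inequalities give, for an absolute constant $C$,
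$$\mathbb P(A_j)\ge\Phi(-2\sqrt2)-C\nu^{-1/2}-\nu^{-1}.$$
Since $\nu\ge t_0^{-2}$, we can choose $t_0$ so that this is at least $b:=\Phi(-3)$.

If $A_j$ occurs and $\widehat f(x^{(j)})\ge1/2$, the $j$-th term of (5) is at least $U_j^2/(4n_j)\ge1/8$. Therefore
$$\#\{j<k:\widehat f(x^{(j)})<\tfrac12\}\ge\sum_{j<k}I(A_j)-8\big(Q_n(\widehat f)-Q_n(f_0)\big).$$
With $a_0=b/16$, condition (2) makes the expectation of the right-hand side at least $bk/2$. Each point counted on the left contributes $t^{\gamma+1}/k$ to the excess risk. Hence $\mathbb E\,\mathcal E(\widehat f)\ge bt^{\gamma+1}/2\ge a_0t^{\gamma+1}$. □

### Proof of Theorem 2

Write $W_i=(X_i,\widetilde Z_i)$ and $\mathbf W=(W_1,\dots,W_n)$. The value $f'(x)$ lies between $f(x)$ and $h(x)$, so it lies in $[0,1]$. Also $|f-f'|=d_f$. For $w=(x,z)$, define
$$\Delta_f(w)=\ell(f(x),z)-\ell(f'(x),z),\qquad q(f\mid\mathbf W)=\frac{e^{-\lambda Q_n(f')}}{\int e^{-\lambda Q_n(g')}\,\Pi(dg)}.$$
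Thus $q(\cdot\mid\mathbf W)$ is a probability density with respect to $\Pi$. By Definition 1,
$$\frac{d\widehat\Pi}{d\Pi}(f)\le e^K\,q(f\mid\mathbf W)\prod_{i=1}^ne^{-\lambda\Delta_f(W_i)}. \tag{6}$$
In Steps 1–3 the function $f$ is fixed.

**Step 1: the gain from clipping.** Fix $x$ with $|h(x)-f^\circ(x)|\le\tau(x)/2$, and abbreviate $d=d_f(x)$ and $\tau=\tau(x)$. We claim that
$$|\Delta_f(x,z)|\le Gd,\qquad \mathbb E[\Delta_f(W)\mid X=x]\ge\frac\mu2\,d(d+\tau). \tag{7}$$
The first bound is the Lipschitz property, and the second is trivial when $d=0$.

If $d>0$, then $f'(x)$ is an endpoint of the bracket. It lies between $f^\circ(x)$ and $f(x)$, at distance at least $\tau/2$ from $f^\circ(x)$. The conditional risk at $x$ has second derivative at least $\mu$ and is minimized over $[0,1]$ at $f^\circ(x)$. At distance $s$ from $f^\circ(x)$, its derivative in the outward direction is therefore at least $\mu s$. Integrating from $f'(x)$ to $f(x)$ gives at least $\mu(d\tau/2+d^2/2)$, which proves (7).

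**Step 2: the gain survives a small tilt.** Let $r$ be any positive function with
$$|\log r(x,z)|\le2\lambda G\tau(x). \tag{8}$$
Since $\lambda G\le1/8$, we have $r\le2$ and $|r-1|\le4\lambda G\tau$. Using $e^y\le1+y+y^2$ for $|y|\le1$,
$$\begin{aligned}r\,(e^{-\lambda\Delta_f}-1)&\le-\lambda\Delta_f+|r-1|\,\lambda Gd_f+r\lambda^2G^2d_f^2\\&\le-\lambda\Delta_f+4\lambda^2G^2d_f(d_f+\tau).\end{aligned}$$
By (7) and $4\lambda G^2\le\mu/4$, the expectation of the last line is at most $-\lambda\mu D(f)/4$. Since $\mathbb Er(W)\le2$,
$$\mathbb E\big[r(W)e^{-\lambda\Delta_f(W)}\big]\le\mathbb Er(W)-\frac{\lambda\mu}4D(f)\le e^{-\lambda\mu D(f)/8}\,\mathbb Er(W). \tag{9}$$

**Step 3: each record induces only a small tilt.** Let $q(\cdot\mid\mathbf W_{-i})$ be defined like $q(\cdot\mid\mathbf W)$, with the $i$-th record omitted. Then $q(f\mid\mathbf W)=q(f\mid\mathbf W_{-i})\,r(W_i)$, where
$$r(x,z)=\frac{e^{-\lambda\ell(f'(x),z)}}{\int e^{-\lambda\ell(g'(x),z)}\,q(g\mid\mathbf W_{-i})\,\Pi(dg)}.$$
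For every $g$ we have $|f'(x)-g'(x)|\le2\tau(x)$. Hence $r$ satisfies (8) for every value of $\mathbf W_{-i}$.

For $0\le i\le n$, put
$$J_i=\mathbb E\Big[q(f\mid\mathbf W)\prod_{j\le i}e^{-\lambda\Delta_f(W_j)}\Big].$$
Condition on $\mathbf W_{-i}$ and apply (9) to $W_i$, which is independent of $\mathbf W_{-i}$. This gives $J_i\le e^{-\lambda\mu D(f)/8}J_{i-1}$. Iterating,
$$\mathbb E\Big[q(f\mid\mathbf W)\prod_{i=1}^ne^{-\lambda\Delta_f(W_i)}\Big]\le e^{-\lambda\mu nD(f)/8}\,\mathbb E\,q(f\mid\mathbf W). \tag{10}$$

**Step 4: conclusion.** By (6), (10) and Tonelli's theorem,
$$\mathbb E\int e^{\lambda\mu nD(f)/8}\,\widehat\Pi(df)\le e^K\,\mathbb E\int q(f\mid\mathbf W)\,\Pi(df)=e^K.$$
Jensen's inequality gives the second part of (4). □

### Proof of Lemma 1

We first bound the probability that the prior appends a given network.

**Lemma 2.** Let a feedforward network of size $S$ and depth $L$ compute $\Psi:[0,1]^{p+1}\to[0,1]$, and let $0<\delta\le1$. Put $K_0=CSL\log(nS/\delta)$, for a suitable $C$ depending only on $p$. There is an integer $r\ge1$ such that, for all $1\le m\le n$,
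$$2^{-r}\,\mathbb P\Big(\sup_x|f_{m+r}(x)-\Psi(x,f_m(x))|\le\delta\ \Big|\ u_1,\dots,u_m\Big)\ge e^{-K_0}.$$

*Proof.* After $u_m$, append the units $v_1=\sigma(1-u_m)$ and $v_2=\sigma(1-v_1)=f_m$. Then append the units of $\Psi$, with $v_2$ as its last input. This adds $r\le S+2$ units and $S+4$ parameters.

Let $\xi=\delta/((L+5)S^L)$. Consider the event that the next $r$ random units have exactly these fan-ins and parents, and that each of their parameters is within $\xi$ of its prescribed value. The fan-ins cost a factor $1/2$ per parameter. Each parent has probability at least $1/(p+n+S+2)$, and each parameter has probability at least $\xi/2$. So $2^{-r}$ times the probability of the event is at least
$$\Big(\frac{\xi}{8(p+n+S+2)}\Big)^{S+4}\ge e^{-K_0}.$$

It remains to bound the error on this event. Where $u_m\ge2$, both the exact and the perturbed $v_1$ vanish. Elsewhere they differ by at most $3\xi$. Hence the perturbed $v_2$ lies in $[0,1]$ and is within $5\xi$ of $f_m$, however large $u_m$ is.

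Inside $\Psi$, the activations at depth at most $l$ are bounded by $S^l$. Their largest error $\Gamma_l$ satisfies $\Gamma_0\le5\xi$ and $\Gamma_l\le S\Gamma_{l-1}+S^l\xi$. Thus $\Gamma_L\le(L+5)S^L\xi=\delta$. Capping the output at $1$ does not increase the error. □

Apply Lemma 2 to the clipping network with $\delta=1/n$, and write $F=e^{-\lambda Q_n}$. A uniform change of at most $1/n$ in $f$ changes $\lambda Q_n(f)$ by at most $1$. Therefore
$$\int F\,d\Pi_{\rm net}\ge\sum_{m\le n}2^{-m-r}\,\mathbb EF(f_{m+r})\ge e^{-K_0-1}\sum_{m\le n}2^{-m}\,\mathbb EF(f_m'),$$
where the expectations are over the random units.

Over functions with values in $[0,1]$, we have $\sup F\le e^{n/8}\inf F$. It follows that
$$\sum_{m>n}2^{-m}\,\mathbb EF(f_m')\le2^{-n}e^{n/8}\inf F\le\frac12\int F(f')\,\Pi_{\rm net}(df).$$
So the terms with $m\le n$ make up at least half of $\int F(f')\,\Pi_{\rm net}(df)$. The cost of the bracket is at most $K_0+1+\log2$. □

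### Proof of Theorem 3

Define
$$g=\frac{\psi(\kappa(\eta-\frac12))}{\kappa},\qquad g^\circ=\frac{f^\circ-\frac12}{\kappa}.$$
The maps $y\mapsto\psi(\kappa y)/\kappa$ vanish at $0$, and their derivatives of each order are bounded uniformly in $\kappa\in(0,1]$. Their first derivatives are also uniformly bounded away from zero. Hence the $\beta$-Hölder norm of $g$ is bounded by a constant, and $|g|\asymp|2\eta-1|$.

The function $g^\circ$ is $g$ truncated at $\pm1/(2\kappa)$. It has the sign of $2\eta-1$, and $|g^\circ|\asymp|2\eta-1|$.

**Reduction to approximation.** Let $0<t\le1/2$ and $\omega=\max\{t,|g^\circ|\}$. Suppose that a feedforward network $h$, of size $S$ and depth $L$, takes values in $[0,1]$ and satisfies
$$|h-f^\circ|\le\kappa\omega/10\quad\text{on the support of }X. \tag{11}$$
We show that
$$\mathbb E\,\mathcal E(\widehat f)\lesssim t^{\gamma+1}+\frac{SL\log(nS)}{n_\epsilon\,t}. \tag{12}$$

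Take $\tau=\frac14\max\{\kappa t,|h-\frac12|\}$. On the support, $|4\tau-\kappa\omega|\le\kappa\omega/10$, so
$$\tfrac9{40}\kappa\omega\le\tau\le\tfrac{11}{40}\kappa\omega,\qquad |h-f^\circ|\le\tau/2.$$
We have the identities
$$\tau=\tfrac14\Big(\kappa t+\sigma\big(\sigma(h-\tfrac12)+\sigma(\tfrac12-h)-\kappa t\big)\Big),$$
$$\operatorname{med}(h-\tau,w,h+\tau)=w-\sigma(w-h-\tau)+\sigma(h-\tau-w).$$
They show that the clipping network has size $S+O(1)$ and depth $L+O(1)$. Lemma 1 and Theorem 2 then give
$$\mathbb ED(\widehat f)\lesssim SL\log(nS)/n$$
for a posterior draw. Since $D$ is convex, the same bound holds for the posterior mean.

Now let $f$ misclassify a point $x$ of the support with $|g^\circ(x)|>t$. Then $|f(x)-f^\circ(x)|\ge\kappa|g^\circ(x)|=\kappa\omega(x)$, and therefore
$$d_f(x)\ge\big(1-\tfrac1{10}-\tfrac{11}{40}\big)\kappa\omega(x)\ge\tfrac12\kappa\omega(x).$$
This gives $d_f(x)^2\gtrsim\kappa^2t\,|2\eta(x)-1|$. By Assumption 1, the points with $|g^\circ|\le t$ contribute $O(t^{\gamma+1})$ to the excess risk. Thus
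$$\mathcal E(f)\lesssim t^{\gamma+1}+\frac{D(f)}{\kappa^2t},$$
which proves (12).

In both parts below, the claim is trivial if the chosen $t$ exceeds $1/2$. Otherwise $\log(1/t)\lesssim\log n$.

**Part (i).** Take $t=(\log^3n/n_\epsilon)^{\beta/(\beta(\gamma+2)+p)}$. Let $\bar g$ be given by Fact 1, and put $h=T(\frac12+\kappa\bar g)$. Since $T$ is $1$-Lipschitz, (11) holds.

Since $T(u)=\sigma(1-\sigma(1-\sigma(u)))$, the function $h$ is a feedforward network with $S\lesssim t^{-p/\beta}\log n$ and $L\lesssim\log n$. The second term in (12) is of order at most
$$t^{-1-p/\beta}\,\frac{\log^3n}{n_\epsilon}=t^{\gamma+1}.$$

**Part (ii).** Take $t=(\log^4n/n_\epsilon)^{\beta/(2\beta+p)}$. Since $\beta\le1$, there is a constant $M'\ge1$ such that $|g^\circ|\le M'$ and
$$|g^\circ(x)-g^\circ(y)|\le M'\|x-y\|_\infty^\beta .$$

For each level $s=2^it\le M'$, $i\ge0$, define $r_s$ by $M'(2r_s)^\beta=s/20$. Among the points of the support with $s\le\omega<2s$, choose a maximal set whose pairwise distances exceed $r_s$.

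The balls of radius $r_s/2$ around these centers are disjoint and lie in $\{|g^\circ|\le3s\}$. Each has probability $\gtrsim s^{p/\beta}$, and by Assumption 1 their union has probability $\lesssim s^\gamma$. So level $s$ has $O(s^{\gamma-p/\beta})$ centers. As $\gamma\le p/\beta$, the total number of centers is $O(t^{\gamma-p/\beta}\log n)$.

Denote the centers by $y_j$, with levels $s_j$ and radii $r_j$, and define
$$h(x)=\max_j\ \sigma\Big(f^\circ(y_j)-r_j^{-1}\sigma\big(\|x-y_j\|_\infty-r_j\big)\Big).$$
The $j$-th term lies in $[0,f^\circ(y_j)]$. It equals $f^\circ(y_j)$ within distance $r_j$ of $y_j$, and it vanishes beyond distance $2r_j$.

If $\|x-y_j\|_\infty\le2r_j$, then $\omega(x)\ge19s_j/20$, and so
$$|f^\circ(x)-f^\circ(y_j)|\le\kappa s_j/20\le\kappa\omega(x)/10.$$
By maximality, every point of the support is within distance $r_j$ of some $y_j$. Hence (11) holds.

Each term can be computed with size and depth $O(\log n)$, because multiplication by $r_j^{-1}$ takes $O(\log n)$ doublings and one weight in $(0,1]$. Maxima of nonnegative values are computed by binary trees, using $\max\{a,b\}=a+\sigma(b-a)$. Thus $S\lesssim t^{\gamma-p/\beta}\log^2n$ and $L\lesssim\log n$. The second term in (12) is of order at most
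$$t^{\gamma-1-p/\beta}\,\frac{\log^4n}{n_\epsilon}=t^{\gamma+1}.\qquad\square$$

### Proof of Proposition 1

Use the distribution and the interpolant $f_0$ from the proof of Theorem 1, with $k=\lfloor a_1n_\epsilon\rfloor$. For every dataset, $f_0$ is a feedforward network of size $O(k)$ and depth $4$.

Let $\delta=a_0/(4n)$ and $\mathcal U=\{f:\|f-f_0\|_\infty\le\delta\}$. Lemma 2, with $m=1$ and $\Psi(x,w)=f_0(x)$, gives
$$\log\frac1{\Pi_{\rm net}(\mathcal U)}\le C'k\log n .$$
The Kullback–Leibler divergence of $\widehat\Pi$ from $\Pi_{\rm net}$ is nonnegative. Therefore
$$\int Q_n\,d\widehat\Pi\le-\frac1\lambda\log\int e^{-\lambda Q_n}\,d\Pi_{\rm net}\le Q_n(f_0)+2n\delta+\frac{C'k\log n}{\lambda}.$$
By (5), $f_0$ minimizes $Q_n$ over all functions. Hence (2) holds whenever $\lambda\ge(2C'/a_0)\log n$. Since $k\ge a_1n_\epsilon/2$, Theorem 1 gives $\mathbb E\,\mathcal E(\widehat f)\ge a_0a_1/2$. □
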